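\documentclass[11pt,twoside]{article}

\usepackage{a4wide,amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\Z{\mathbb{Z}}
\def\F{\mathcal{F}}
\def\CS{\mathcal{S}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{\bf A Dichotomy for Line Sum Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In {\em line sum optimization}, every row and column of a $(0,1)$-matrix pays its own function of its sum, and the total is to be minimized. Onn conjectured that this problem, and its analog for the degrees of a graph, are polynomial time solvable, and recently showed that both are NP-hard. We determine for which functions the conjecture is true. The {\em gap} of a function is the length of the longest run of integers on which it lies strictly above its convex envelope. We solve both problems on $N$ lines or vertices in time $N^{O(\gamma+1)}$ when all gaps are at most $\gamma$. The order of the exponent is optimal under the exponential time hypothesis. Assuming $\mathrm{FPT}\neq\mathrm{W}[1]$, a recursively enumerable class of functions closed under translation, scaling, and addition of convex functions is tractable if and only if its gaps are bounded. We also give a polynomial time approximation scheme for maximizing a sum of arbitrary nonnegative functions of the line sums or degrees.
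\end{abstract}

\section{Introduction}

We write $[n]$ for $\{1,\dots,n\}$ and $x^+$ for $\max\{x,0\}$. The row and column sums of a matrix $A$ are denoted by $r_i(A)$ and $c_j(A)$, and the degrees of a simple graph $G$ by $d_j(G)$. A {\em cost function} is a map $f:\Z\rightarrow\Z\cup\{\infty\}$, given by a table, whose domain $\dom f:=\{x:f(x)<\infty\}$ is finite and nonempty. This article is about two problems.

\vskip.2cm\noindent{\bf Line Sum Optimization.}
The data are cost functions $g_1,\dots,g_m$ with domains in $\{0,\dots,n\}$, cost functions $f_1,\dots,f_n$ with domains in $\{0,\dots,m\}$, and optionally an integer $e$. Minimize $\sum_i g_i(r_i(A))+\sum_j f_j(c_j(A))$ over all $A\in\{0,1\}^{m\times n}$, with $e$ ones if $e$ is given.

\vskip.2cm\noindent{\bf Degree Sequence Optimization.}
The data are cost functions $f_1,\dots,f_n$ with domains in $\{0,\dots,n-1\}$, and optionally an integer $e$. Minimize $\sum_j f_j(d_j(G))$ over all graphs $G$ on $[n]$, with $e$ edges if $e$ is given.

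\vskip.2cm
We put $N:=m+n$ in the first problem and $N:=n$ in the second. The {\em column sum problem} is the case of the first problem where the row sums are prescribed, that is, each $\dom g_i$ is a single point. Onn \cite{Onn} solved the column sum problem for identical functions and for bounded row sums, and conjectured that the two problems above are polynomial time solvable for all functions. The conjecture was repeated in \cite{KO}. Recently Onn proved that both problems are NP-hard \cite{OnnH}. This leaves the question of which functions are tractable.

Call $x\in\dom f$ a {\em contact point} of $f$ if $f$ agrees at $x$ with its lower convex envelope. The least and greatest points of $\dom f$ are contact points. The {\em gap} of $f$ is the largest number of integers strictly between two consecutive contact points, and is $0$ if there is only one contact point. So the convex cost functions are those of gap $0$. If $f$ vanishes on its domain, then it is just a list of allowed values, and we recover the notion of gap in factor theory \cite{Cor,Lov2}.

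For instance, let $m=n=4$ and $e=10$. Let every $g_i$ be zero with domain $\{1,4\}$, and let $f_j(x)=jx$ with domain $\{0,2,3\}$. The gaps are $2$ and $1$ respectively, and the optimal value $23$ is attained by
$$A\ =\ \left(\begin{array}{cccc}
1&1&1&1\\
1&1&1&1\\
1&0&0&0\\
0&1&0&0
\end{array}\right)\ .$$
Infinite values are only a convenience. Those between points of the domain can be replaced by a large constant, and the others by steep linear extensions. This keeps the gap, and needs only numbers polynomial in $N$ and in the finite values.

A class $\F$ of cost functions is {\em closed} if, for all $f\in\F$, all integers $a$ and $k\geq1$, and every convex cost function $\varphi$, the function $kf(x-a)+\varphi(x)$ is in $\F$ whenever its domain is nonempty. The functions of gap at most $\gamma$ form a closed class, since a contact point of $f$ that lies in $\dom\varphi$ is a contact point of $f+\varphi$. We prove the following theorem.

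\begin{theorem}\label{main}
The following hold for line sum optimization and degree sequence optimization.
\begin{enumerate}
\item
Suppose that each given function either has gap at most $\gamma$ or equals one of $q$ arbitrary functions. Then the problem can be solved with $N^{O(\gamma+q+1)}$ arithmetic operations and comparisons, and in polynomial time for all fixed $\gamma$ and $q$.
\item
If $\F$ is a recursively enumerable closed class with unbounded gaps, then the problem with functions from $\F$ is not polynomial time solvable unless $\mathrm{FPT}=\mathrm{W}[1]$. Under the exponential time hypothesis, the problem with gaps at most $\gamma$ and polynomially bounded values cannot be solved in time $F(\gamma)N^{o(\gamma)}$ for any computable $F$. Both statements hold already for the column sum problem.
\item
Suppose that the functions are finite and nonnegative at all possible sums or degrees, but otherwise arbitrary, and that $e$ is not prescribed. Then for every $0<\epsilon<1$, a solution whose value is at least $1-\epsilon$ times the maximum value can be found with $N^{O(1/\epsilon)}$ arithmetic operations and comparisons.
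\end{enumerate}
\end{theorem}

\begin{corollary}
Assume $\mathrm{FPT}\neq\mathrm{W}[1]$, and let $\F$ be a recursively enumerable closed class. Each of the column sum, line sum, and degree sequence problems with functions from $\F$ is polynomial time solvable if and only if the gaps in $\F$ are bounded.
\end{corollary}

The hard instances of \cite{OnnH} have polynomially bounded values, so the scheme in Part 3 cannot be made fully polynomial unless $\mathrm{P}=\mathrm{NP}$.

\vskip.2cm
With $\gamma=0$ and $q\leq2$, Part 1 contains the known polynomial cases with identical functions: for graphs \cite{DLMO}, for column sums \cite{Onn}, and for line sums \cite{KO}. These works build the sorted sequence of sums or degrees along a shortest path, and we use the same framework. The obstacle for distinct functions, pointed out in \cite{Onn}, is that the sorting order is unknown. Our main structural result, Lemma \ref{chain}, overcomes it. It gives a family of $O(N^6)$ sets, computable from the functions alone, which contains a chain that sorts an optimal solution up to an error described by $O(\gamma+1)$ integers. For Part 2 we show that the majorization inequalities, with functions of gap $\gamma$, simulate a nondeterministic machine with $\Omega(\gamma)$ integer registers.

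\vskip.2cm
Both problems ask for an optimal subgraph of a host graph $H$, namely $K_{m,n}$ or $K_n$. For arbitrary $H$, the problem is polynomial for convex functions \cite{AS}. When $e$ is not prescribed, it is also polynomial for functions that are concave on the whole range of degrees \cite{OnnC}, a property that adding convex functions does not preserve. The case of lists is the {\em general factor problem} of Lov\'asz \cite{Lov2}. Cornu\'ejols \cite{Cor} solved it for gaps at most $1$, and it is NP-complete for gap $2$, even on bipartite hosts. For $H=K_n$, fast algorithms for lists that are intervals are given in \cite{BCPR}. Part 1 shows that on complete and complete bipartite hosts the barrier at gap $2$ disappears, even with costs. To our knowledge this is new already for lists of gap $2$, such as prescribed residues modulo $3$ together with upper and lower bounds. We leave open whether the case of lists is fixed-parameter tractable in $\gamma$, and whether Part 3 holds with $e$ prescribed.

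\section{Proof}

We rely on three classical characterizations. For an integer tuple $c$ let $\Psi_c(t):=\sum_j(t-c_j)^+$. The first is Ryser's theorem, with majorization written in a standard equivalent form \cite{MOA}.

\begin{proposition}[\cite{Rys}]\label{Ryser}
Let $c,d\in\{0,\dots,m\}^n$ and let $r_i:=|\{j:d_j\geq i\}|$ for $i\in[m]$. Some $(0,1)$-matrix has row sums $r$ and column sums $c$ if and only if $\Psi_c(t)\leq\Psi_d(t)$ for all $t\in\Z$, with equality for $t=m$.
\end{proposition}

\begin{proposition}[\cite{EG}]\label{EG}
Integers $x_1\geq\cdots\geq x_n\geq0$ with even sum are the degrees of a graph if and only if $\sum_{i\leq s}x_i\leq s(s-1)+\sum_{j>s}\min\{x_j,s\}$ for all $s\in[n]$.
\end{proposition}

For disjoint vertex sets $S,T$ of a graph $H$, let $e_H(S,T)$ be the number of edges between them. For a tuple $y$ let $y(S):=\sum_{v\in S}y_v$.

\begin{proposition}[\cite{Lov1}, see also \cite{Sch}]\label{Lovasz}
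Let $H$ be a graph with integers $0\leq\ell_v\leq u_v\leq d_v(H)$ at its vertices. There is a spanning subgraph $G$ with $\ell_v\leq d_v(G)\leq u_v$ for all $v$ if and only if
$$\sum_{v\in S}(d_v(H)-\ell_v)+u(T)-e_H(S,T)\ \geq\ \omega(S,T)$$
for all disjoint $S,T$. Here $\omega(S,T)$ counts the components $C$ of $H-S-T$ such that $\ell=u$ on $C$ and $u(C)+e_H(C,S)$ is odd. For bipartite $H$ one may replace $\omega$ by $0$. Such a subgraph can be found in polynomial time when it exists.
\end{proposition}

We need to check Proposition \ref{EG} with little memory, by reading the sequence from both ends. A {\em scan} is a sequence of $n$ moves. It starts in the state $(s,t,y,\sigma)=(0,0,n-1,0)$, and each move is of one of two kinds.
\begin{itemize}
\item A {\em low move} outputs $s$ and goes to $(s,t+1,y,\sigma)$.
\item A {\em high move} outputs an integer $y'$ with $s<y'\leq y$ and goes to $(s+1,t,y',\sigma+n-1-t-y')$.
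\end{itemize}
The scan is {\em valid} if $\sigma\geq0$ throughout.

\begin{lemma}\label{scan}
Let $n-1\geq x_1\geq\cdots\geq x_n\geq0$ have even sum. Put $h:=|\{i:x_i\geq i\}|$ and $t_i:=|\{j:x_j<i\}|$. Then $x$ is a degree sequence if and only if
\begin{equation}\label{durfee}
\sum_{i\leq s}(n-1-x_i)\ \geq\ \sum_{i\leq s}t_i\qquad\mbox{for all }s\in[h]\ ,
\end{equation}
and if and only if some valid scan outputs the entries of $x$ in some order. In such a scan the high moves output $x_1,\dots,x_h$ and the low moves output $x_n,\dots,x_{h+1}$, in these orders.
\end{lemma}

\begin{proof}
Criterion \eqref{durfee} is known, see \cite{SH}, and follows quickly from Proposition \ref{EG}. For $s\leq h$, the right side in that proposition equals $\sum_j\min\{x_j,s\}-s=\sum_{i\leq s}(n-1-t_i)$. For $s>h$, the slack of inequality $s$ exceeds that of inequality $s-1$ by $2(s-1-x_s)\geq0$, so these inequalities are redundant.

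Note that $x_1,\dots,x_h\geq h\geq x_{h+1},\dots,x_n$. To get a scan with output $x$, for $s=0,\dots,h$ output by low moves those of $x_{h+1},\dots,x_n$ that equal $s$, and then, if $s<h$, output $x_{s+1}$ by a high move. Now take any scan with output $x$ and with $h'$ high moves. Its high outputs are nonincreasing and at least $h'$, and its low outputs are nondecreasing and at most $h'$. So $h'=h$ and the outputs are as claimed. Exactly $t_i$ low moves precede high move $i$. Hence the value of $\sigma$ after high move $s$ is the slack in \eqref{durfee}.
\end{proof}

The next lemma is folklore. It underlies the bounds on primitive partition identities \cite{DGS}.

\begin{lemma}\label{equal}
Any two sequences of $L$ integers from $[L]$ have nonempty subsequences of equal sum.
\end{lemma}

\begin{proof}
Let the partial sums be $0=A_0<\cdots<A_L$ and $0=B_0<\cdots<B_L$, say with $A_L\leq B_L$. For $0\leq i\leq L$ let $j(i)$ be least with $B_{j(i)}\geq A_i$. The $L+1$ numbers $B_{j(i)}-A_i$ lie in $\{0,\dots,L-1\}$. Two of them coincide, and so $A_{i'}-A_i=B_{j(i')}-B_{j(i)}$ for some $i<i'$.
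\end{proof}

We also use the passage from matrices to graphs of \cite{OnnH}.

\begin{lemma}\label{split}
Line sum optimization reduces in polynomial time to degree sequence optimization on $m+n$ vertices. The reduction only translates functions and adds linear terms, in one way for all rows and in one way for all columns.
\end{lemma}

\begin{proof}
Let $\Lambda$ exceed the sum, over all lines, of the difference between the greatest and least finite values of the function of that line. Take a vertex with function $g_i(x-m+1)-\Lambda x$ for each row, and a vertex with function $f_j(x)+\Lambda x$ for each column. Replace $e$, if given, by $e+\binom m2$. Call a missing edge between row vertices, or an edge between column vertices, a {\em defect}. In a graph with $k$ defects the linear terms add up to $2\Lambda k-\Lambda m(m-1)$. So graphs without defects correspond to matrices, with the same cost up to a constant. If some matrix has finite cost, then every optimal graph has no defects.
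\end{proof}

We turn to the three parts of Theorem \ref{main}.

\vskip.3cm\noindent{\em Part 1.}
By Lemma \ref{split}, which keeps the gaps and at most doubles $q$, it suffices to treat degree sequences. Let $L:=\gamma+1$. Let $R\subseteq[n]$ be the set of vertices whose functions have gap at most $\gamma$. Split the other vertices into sets $Q_1,\dots,Q_q$, each with a common function.

A {\em step} of $j\in R$ is an interval $[a,b]$ between consecutive contact points of $f_j$. Its length is at most $L$. Number the steps of all $j\in R$ by $1,\dots,P$, where $P\leq n^2$, in increasing lexicographic order of the pairs
$$\left(\frac{f_j(b)-f_j(a)}{b-a}\,,\ n(a+b)+j\right)\ .$$
These pairs are distinct, and the steps of each vertex appear from left to right. For $0\leq p\leq P$, let $z_j(p)$ be the right end of the last step of $j$ among the first $p$ steps, or $\min\dom f_j$ if there is none. Thus $z_j(P)=\max\dom f_j$, and $z(p)$ is obtained from $z(p-1)$ by increasing one coordinate. Put $Z(p,t):=\{j\in R:z_j(p)\leq t\}$ and
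$$\CS\ :=\ \big\{Z(p',t-1)\cup(Z(p,t)\cap[i])\ :\ 0\leq p,p'\leq P,\ \ 0\leq t<n,\ \ 0\leq i\leq n\big\}\ .$$
This family has $O(n^6)$ members, includes $\emptyset$ and $R$, and is computable in polynomial time.

For the analysis, suppose that there is a solution of finite cost. We single out an optimal one. Let $\tilde f_j(y):=f_j(y)+\eta(ny^2+jy)$ for $j\in[n]$, with $\eta>0$ so small that the following hold.
\begin{itemize}
\item Every solution that is optimal for the $\tilde f_j$ is optimal for the $f_j$.
\item The slopes of the chords of the $\tilde f_j$ over steps $1,\dots,P$ are strictly increasing. This is possible since the slope is the first entry of the pair above plus $\eta$ times the second.
\item On each step of $j$, the function $\tilde f_j$ lies on or above its chord. This is possible since $f_j$ lies strictly above its chord at the interior integers of a step.
\end{itemize}
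Let $x$ be the degree sequence of a solution that is optimal for the $\tilde f_j$. For $t\in\Z$ define
\begin{align*}
U(p,t)&:=\{j\in R\,:\,x_j>z_j(p),\ x_j\geq t+L\}\ ,\\
W(p,t)&:=\{j\in R\,:\,x_j<z_j(p),\ x_j\leq t-L\}\ .
\end{align*}

\begin{lemma}\label{exchange}
For all $p$ and $t$, at least one of $U(p,t)$ and $W(p,t)$ has fewer than $L$ elements.
\end{lemma}

\begin{proof}
Choose $\lambda$ greater than the perturbed slopes of the first $p$ steps and smaller than the others. For $j\in U(p,t)$ let $[a,b]$ be the step of $j$ with $a<x_j\leq b$, and put $\alpha_j:=x_j-a\in[L]$. Since $a\geq z_j(p)$, this step is not among the first $p$. For $j\in W(p,t)$ let $[a,b]$ be the step with $a\leq x_j<b$, and put $\beta_j:=b-x_j\in[L]$. Since $b\leq z_j(p)$, this step is among the first $p$. As $\tilde f_j(x_j)$ lies on or above the chord, we get, respectively,
$$\tilde f_j(x_j-\alpha_j)-\tilde f_j(x_j)<-\lambda\alpha_j\ ,\qquad
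\tilde f_j(x_j+\beta_j)-\tilde f_j(x_j)<\lambda\beta_j\ .$$
Suppose that both sets have at least $L$ elements. By Lemma \ref{equal} they have nonempty subsets $U',W'$ with $\alpha(U')=\beta(W')$. Decrease $x_j$ by $\alpha_j$ for $j\in U'$ and increase $x_j$ by $\beta_j$ for $j\in W'$. The resulting tuple $x'$ has the same sum as $x$ and smaller perturbed cost.

We can pass from $x$ to $x'$ by moving one unit at a time from some $i\in U'$ to some $j\in W'$. Since $x'_i\geq t\geq x'_j$, just before such a move entry $i$ is at least $t+1$ and entry $j$ is at most $t-1$. In a graph with these degrees, $i$ has a neighbor $v\neq j$ that is not adjacent to $j$. Replacing the edge $iv$ by $jv$ realizes the move. So $x'$ is a degree sequence, contrary to the choice of $x$.
\end{proof}

Fix an ordering of $[n]$ along which $x$ is nondecreasing, and let $I_k$ consist of the first $k$ elements of $R$ in it. Let $\one_0,\dots,\one_{n-1}$ be the unit vectors of $\Z^n$. The {\em histogram} of $S\subseteq[n]$ is $\chi(S):=\sum_{j\in S}\one_{x_j}$. The sets $I_k$ need not belong to $\CS$, but $\CS$ contains good substitutes.

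\begin{lemma}\label{chain}
There is a chain $\emptyset=S_0\subset S_1\subset\cdots\subset S_{|R|}=R$ in $\CS$ such that, for every $k$, we have $|S_k|=k$ and the vector $\chi(S_k)-\chi(I_k)$ has at most $4L$ nonzero entries.
\end{lemma}

\begin{proof}
For $-1\leq t<n$ let $p_t$ be the least $p$ with $|U(p,t)|\leq L$. It exists because $U(P,t)=\emptyset$. It is nonincreasing in $t$ because $U(p,t+1)\subseteq U(p,t)$. We claim that $|W(p_t,t)|<L$. If $p_t=0$, this set is empty. Otherwise $|U(p_t-1,t)|>L$, and $U(p_t-1,t)$ differs from $U(p_t,t)$ in at most one element. So $|U(p_t,t)|=L$, and Lemma \ref{exchange} gives the claim.

Put $Z_t:=Z(p_t,t)$. As $p_t$ is nonincreasing, $\emptyset=Z_{-1}\subseteq Z_0\subseteq\cdots\subseteq Z_{n-1}=R$. Refine this chain by adding the elements of each $Z_t\setminus Z_{t-1}$ one at a time, in increasing order of index. All the resulting sets $S_k$ belong to $\CS$.

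Let $S:=S_k$ and $I:=I_k$, and choose $t$ with $Z_{t-1}\subseteq S\subseteq Z_t$. Every $j\in S$ with $x_j\geq t+L$ has $z_j(p_t)\leq t<x_j$, and so lies in $U(p_t,t)$. Similarly, every $j\in R\setminus S$ with $x_j<t-L$ lies in $W(p_{t-1},t-1)$. Hence
\begin{equation}\label{few}
|\{j\in S:x_j\geq t+L\}|\leq L\ ,\qquad |\{j\in R\setminus S:x_j<t-L\}|\leq L\ .
\end{equation}
Now $\chi(S)-\chi(I)=\chi(S\setminus I)-\chi(I\setminus S)$, and the sets $S\setminus I$ and $I\setminus S$ have equal size. If this size is at most $L$, we are done. Otherwise, by \eqref{few}, some value of $x$ on $S\setminus I$ is less than $t+L$, and some value on $I\setminus S$ is at least $t-L$. But no value on $I\setminus S$ exceeds any value on $S\setminus I$. So all values on $I\setminus S$ are less than $t+L$, and all values on $S\setminus I$ are at least $t-L$. By \eqref{few} again, all but at most $2L$ elements of these two sets have values among the $2L$ integers $t-L,\dots,t+L-1$.
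\end{proof}

The algorithm runs a scan and, alongside it, assigns degrees to vertices. It remembers only the difference between the histograms of assigned and scanned values. Define a directed graph $D$ whose nodes are the tuples
$$(s,t,y,\sigma,\ w,\ S,T,\ k_1,\dots,k_q,\ \Delta)\ .$$
Here $0\leq s,t,y\leq n$ with $s+t\leq n$, and $0\leq\sigma,w\leq n^2$. The sets $S\subseteq T$ belong to $\CS$, and $0\leq k_l\leq|Q_l|$. The vector $\Delta\in\{-n,\dots,n\}^n$ has at most $8L$ nonzero entries. We think of the vertices in $T\setminus S$, and of all but the first $k_l$ vertices of each $Q_l$, as still unassigned.

There is an arc from one node to another for each way of obtaining the second from the first by the following three actions.
\begin{enumerate}
\item Apply one move to $(s,t,y,\sigma)$, and add its output $o$ to $w$.
\item Select a vertex $j$. Either $j\in T\setminus S$, and it is added to $S$ or removed from $T$; or $j$ is element number $k_l+1$ of some $Q_l$, and $k_l$ is increased by one.
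\item Assign to $j$ a value $a\in\dom f_j$, and add $\one_a-\one_o$ to $\Delta$.
\end{enumerate}
The length of this arc is $f_j(a)$. The source is $(0,0,n-1,0,\,0,\,\emptyset,R,\,0,\dots,0,\,0)$. The targets are the nodes with $s+t=n$, $\Delta=0$, and $w=2e$, or $w$ even if $e$ is not given.

A path from the source to a target assigns a value to every vertex exactly once. As $\Delta=0$ at its end, these values are a rearrangement of the output of a valid scan. By Lemma \ref{scan} they are the degrees of a feasible graph, whose cost is the length of the path.

Conversely, we exhibit a path of length $\sum_jf_j(x_j)$. Take a valid scan of the entries of $x$. By Lemma \ref{scan}, its low moves read the values of the vertices in our fixed ordering from the beginning, and its high moves read them from the end. When a vertex of $Q_l$ is read, assign its value to the next element of $Q_l$. This leaves $\Delta$ unchanged. When a vertex of $R$ is read by a low move, advance $S$ one place up the chain of Lemma \ref{chain}. When it is read by a high move, move $T$ one place down that chain. In both cases assign $x_j$ to the vertex $j$ that is added or removed. Exactly $|R|$ moves read vertices of $R$. So at all times $S=S_k$ and $T=S_{k'}$ for some $k\leq k'$, and the vertices of $R$ read so far form $I_k\cup(R\setminus I_{k'})$. Therefore
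$$\Delta\ =\ \big(\chi(S_k)-\chi(I_k)\big)-\big(\chi(S_{k'})-\chi(I_{k'})\big)$$
has at most $8L$ nonzero entries, and we have the required path.

The graph $D$ is acyclic and has $n^{O(L+q)}$ nodes and arcs. We compute a shortest path from the source to a target. If there is none, then no solution has finite cost. Otherwise the path gives an optimal degree sequence, which we realize by Proposition \ref{Lovasz}. \qed

\vskip.3cm\noindent{\em Part 2.}
We reduce from the clique problem through an intermediate system of inequalities. For a sequence $X=(X_t)_{t\in\Z}$ put $X''_t:=X_{t-1}-2X_t+X_{t+1}$. An {\em $L$-system} consists of positive integers $M,B$, a set $J\subseteq[M]$, and integers $-4B\leq\ell_t\leq u_t\leq4B$ for $0\leq t\leq M+1$. A {\em solution} is an integer sequence $X$ with
$$X_t=0\quad(t\leq0)\ ,\qquad X_t=X_{t-L}\quad(t\in J)\ ,\qquad \ell_t\leq X''_t\leq u_t\quad(0\leq t\leq M+1)\ .$$
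It is {\em small} if $|X_t|\leq B$ for all $t$ and $X_t=0$ for $t>M$.

\begin{lemma}\label{machine}
Given a graph $G$ on $\nu\geq2$ vertices and integers $k\geq2$ and $L\geq8(k+3)$, we can construct in time polynomial in $\nu$ and $L$ an $L$-system, with $M$ and $B$ polynomially bounded, which has a small solution if $G$ has a $k$-clique, and has no solution otherwise.
\end{lemma}

\begin{proof}
Put $B:=8\nu^2$. Regard $X_{(\tau-1)L+i}$ as the content of {\em cell} $i\in[L]$ in {\em round} $\tau$. In round $0$ all cells hold $0$. In each later round we {\em release} some cells and put the indices of all other cells in $J$, so that these keep their contents. To {\em straighten} a cell in a round is to set $\ell_t=u_t=0$ at its index $t$. This forces its content to be the average of the contents of its two neighbors. All bounds not specified are $\ell_t=-4B$ and $u_t=4B$. Finally, $M$ is $L$ times the number of rounds.

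The cells $8i-6$ for $i\in[k+3]$ are {\em registers}. The two neighbors of a register are never released, and so always hold $0$. We implement three instructions.

To {\em guess} the content of a register, release it for one round. To {\em test} that its content lies in $[\alpha,\beta]$, use one round with bounds $-2\beta$ and $-2\alpha$ at its index. The third instruction acts on two consecutive registers, in either order, and replaces their contents $(a,b)$ by $(a,-a-b)$. Number the cells from the first register to the second by $0,\dots,8$, and use these three rounds:
$$\begin{array}{l|l|ccccccccc}
\mbox{released}&\mbox{straightened}&0&1&2&3&4&5&6&7&8\\ \hline
2,3,4,5,6&1,2,4,6,7&a&0&-a&-2a&-a-b&-2b&-b&0&b\\
5,6,8&6,7,8&a&0&-a&-2a&-a-b&0&0&0&0\\
6,8&5,7&a&0&-a&-2a&-a-b&0&a+b&0&-a-b
\end{array}$$
In each round the displayed contents are the unique solution of the equations, whatever cells $2,\dots,6$ held before the first round.

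Three uses of this instruction swap consecutive registers:
$$(a,b)\ \rightarrow\ (a,-a-b)\ \rightarrow\ (b,-a-b)\ \rightarrow\ (b,a)\ .$$
By swapping and swapping back, we can apply the instruction to any two registers in $O(k)$ rounds. We reserve one register holding $0$, which lets us negate any other. Hence we can add one register to another in $O(k)$ rounds.

Call the remaining registers $y_1,\dots,y_k,w,z$, and let the vertices of $G$ be $0,\dots,\nu-1$. The program first guesses each $y_i$ and tests $0\leq y_i\leq\nu-1$. Then, for all $i<j$ and all ordered pairs $(\alpha,\beta)$ of equal or nonadjacent vertices, it does the following, where $v:=\nu\alpha+\beta$. It guesses $w$ and tests $w=0$. It guesses $z$. It computes $w=\nu y_i+y_j+\nu^2z$ by repeated addition. It tests $v+1\leq w\leq v+\nu^2-1$.

If the last test is passed, then $w\not\equiv v\pmod{\nu^2}$, and so $(y_i,y_j)\neq(\alpha,\beta)$. If $(y_i,y_j)\neq(\alpha,\beta)$, then the test is passed with some $z\in\{0,1\}$. So every solution yields a $k$-clique. Conversely, a $k$-clique yields a run in which registers have absolute value at most $2\nu^2$, or $4\nu^2$ during a swap, and all cells have absolute value at most $B$. Followed by zeros, this run is a small solution. The number of rounds is $O(k^3\nu^4)$.
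\end{proof}

Given an $L$-system, we now build a column sum instance. Put $m:=M+L+1$, and put $\ell_t:=u_t:=0$ for $t\notin\{0,\dots,M+1\}$. For each $t$, take $u_t-\ell_t$ {\em free} columns of type $t$, whose allowed sums are $t$ and $t+L$. For each $0\leq t\leq m$, take $13B$ {\em fixed} columns whose only allowed sum is $t$. Let $n$ be the number of columns. The function of each column is the restriction to its allowed sums of
$$\psi(y)\ :=\ -\sum_{t\in J}(t-y)^+\ .$$
Let $Y_t:=2B$ for $t\in[M+L]\setminus J$, and $Y_t:=0$ for all other $t$. Define
$$\mu_t\ :=\ 13B+u_t-\ell_{t-L}+Y''_t\qquad(0\leq t\leq m)\ .$$
The sequence $Y''$ vanishes outside $\{0,\dots,m\}$, sums to $0$, and satisfies $|Y''_t|\leq4B$. So the $\mu_t$ are positive and sum to $n$. Let $d$ be a tuple with $\mu_t$ entries equal to $t$ for each $t$. Prescribe the row sums $r_i:=|\{j:d_j\geq i\}|$ for $i\in[m]$, and put $\theta:=-\sum_{t\in J}\Psi_d(t)$.

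\begin{lemma}\label{encode}
If the $L$-system has a small solution, then some matrix with row sums $r$ has cost $\theta$. If some matrix with row sums $r$ has cost at most $\theta$, then the $L$-system has a solution.
\end{lemma}

\begin{proof}
Let $c$ be any tuple of allowed sums, and let $x_t$ be the number of free columns of type $t$ with sum $t+L$. Associate with $c$ the unique integer sequence $X$ with $X_t=0$ for $t\leq0$ and $X''_t=x_t+\ell_t$ for all $t$. It satisfies $\ell_t\leq X''_t\leq u_t$. For $0\leq t\leq m$, the number of entries of $c$ equal to $t$ is
$$13B+(u_t-\ell_t-x_t)+x_{t-L}\ =\ \mu_t-(Y''_t+X''_t-X''_{t-L})\ .$$
The expression in the last parentheses vanishes for all other $t$. The second difference of $\Psi_c$ at $t$ is the number of entries of $c$ equal to $t$, and likewise for $d$. Hence
\begin{equation}\label{slack}
\Psi_d(t)-\Psi_c(t)\ =\ Y_t+X_t-X_{t-L}\qquad(t\in\Z)\ ,
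\end{equation}
since the two sides vanish for $t\leq0$ and have the same second differences. The cost of $c$ is $-\sum_{t\in J}\Psi_c(t)$.

Suppose that $c$ comes from a matrix with row sums $r$ and cost at most $\theta$. By Proposition \ref{Ryser} the left side of \eqref{slack} is nonnegative, and so it must vanish on $J$. As $Y$ vanishes on $J$, the sequence $X$ is a solution.

Conversely, let $X$ be a small solution. Then $X''_t=0$ outside $\{0,\dots,M+1\}$. So $X$ is associated with an allowed tuple $c$, obtained by taking $x_t:=X''_t-\ell_t$. The right side of \eqref{slack} is nonnegative on $[M+L]\setminus J$, because $|X_t|\leq B$. It is zero everywhere else, in particular on $J$ and at $m$. So $c$ has cost $\theta$, and Proposition \ref{Ryser} provides the matrix.
\end{proof}

Take $L:=8(k+3)$, where we may assume $k\leq\nu$. Lemmas \ref{machine} and \ref{encode} reduce the $k$-clique problem to a column sum instance with gaps at most $8k+23$, whose size and finite values are polynomial in $\nu$. Under the exponential time hypothesis, the $k$-clique problem has no algorithm with running time $F(k)\nu^{o(k)}$ \cite{CHKX}. This proves the second statement for the column sum problem.

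Now let $\F$ be a recursively enumerable closed class with unbounded gaps. Given $k$, enumerate $\F$ until a function $f$ appears that has consecutive contact points $a<b$ with $L:=b-a\geq8(k+3)$. The time taken, and $f$ itself, depend only on $k$. The restriction $\varphi$ of
$$Lf(y+a)-(L-y)f(a)-yf(b)$$
to $0\leq y\leq L$ belongs to $\F$. It vanishes at $0$ and $L$ and is at least $1$ in between. Construct the instance above with this $L$, and change its functions as follows. Multiply the functions of the fixed columns by $L$. Give each free column of type $t$ the function
$$(Lnm^2+1)\,\varphi(y-t)+(t+L-y)\,\psi(t)+(y-t)\,\psi(t+L)\ .$$
All these functions belong to $\F$, and they equal $L\psi$ at the allowed sums. Since $-m^2\leq\psi\leq0$ on $\{0,\dots,m\}$, a tuple that uses any other sum has positive cost, whereas $L\theta\leq0$. So the optimal value is at most $L\theta$ if and only if $G$ has a $k$-clique. A polynomial time algorithm for $\F$ would thus decide the $k$-clique problem in time $F(k)\nu^{O(1)}$ with $F$ computable. That problem is $\mathrm{W}[1]$-complete \cite{DF}, so $\mathrm{FPT}=\mathrm{W}[1]$ would follow.

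Every cost function with a one-point domain has gap $0$ and belongs to $\F$. So both statements pass to line sum optimization, and then to degree sequence optimization by Lemma \ref{split}. \qed

\vskip.3cm\noindent{\em Part 3.}
Let $\kappa:=\lceil1/\epsilon\rceil\geq2$. Let $H$ be $K_{m,n}$ or $K_n$ according to the problem, and let $V$ be its vertex set. If $N<\kappa$, we test all of the at most $N^N$ tuples of degrees. So assume $N\geq\kappa$.

We shall guess a rounded outline of the optimal sorted sequence, match the vertices to it, and give up every $\kappa$-th vertex to restore feasibility. The rounding is in the spirit of geometric grouping in bin packing \cite{KK}. The vertices that are kept must receive their chosen degrees exactly, and the next lemma says when this is possible.

\begin{lemma}\label{partial}
Let $V'$ be a proper subset of $V$. For $v\in V'$ let $y_v\in\{0,\dots,d_v(H)\}$ and $\bar y_v:=d_v(H)-y_v$. Some spanning subgraph of $H$ has degree $y_v$ at every $v\in V'$, provided that
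\begin{equation}\label{cut}
\bar y(S)+y(T)\ \geq\ e_H(S,T)\qquad\mbox{for all disjoint }S,T\subseteq V'\ .
\end{equation}
\end{lemma}

\begin{proof}
Apply Proposition \ref{Lovasz} with $\ell_v=u_v=y_v$ on $V'$, and with $\ell_v=0$, $u_v=d_v(H)$ elsewhere. Removing a vertex outside $V'$ from $S$ or $T$ does not increase the left side of the inequality there. So this side is nonnegative by \eqref{cut}, which settles $H=K_{m,n}$. For $H=K_n$ we have $\omega(S,T)\leq1$. If $\omega(S,T)=1$, then $C:=V\setminus(S\cup T)$ is a nonempty subset of $V'$. Hence $S\cup T$ contains a vertex outside $V'$. Removing it decreases the left side by at least $|C|$, so the left side was at least $1$.
\end{proof}

Call two tuples $a,b$ of nonnegative integers {\em compatible} if $a(S)+b(T)\geq|S||T|$ for every set $S$ of indices of $a$ and every set $T$ of indices of $b$. This relation is symmetric, and is preserved by increasing entries. Let $t_i(b):=|\{j:b_j<i\}|$. Then
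$$\max_T\,(s|T|-b(T))\ =\ \sum_j(s-b_j)^+\ =\ \sum_{i=1}^st_i(b)\ .$$
So a nondecreasing $a$ is compatible with $b$ if and only if $\sum_{i\leq s}a_i\geq\sum_{i\leq s}t_i(b)$ for every index $s$ of $a$.

Define a grid of integers and a concave increasing function by
$$\Gamma:=\{0,\dots,\kappa\}\cup\left\{\kappa+\left\lceil\left(1-\tfrac1{2\kappa}\right)^{-i}\right\rceil:i\geq0\right\}\ ,\qquad
\phi(z):=z-\frac{(z-\kappa)^+}{2\kappa}\ .$$
Let $\rho(z)$ be the largest element of $\Gamma$ not exceeding $z$. For all integers $z\geq0$,
\begin{equation}\label{round}
\phi(z)\leq\rho(z)\leq z\ ,\qquad
z-\lfloor z/\kappa\rfloor\ \leq\ z-(z-\kappa)^+/\kappa\ \leq\ \phi(\phi(z))\ .
\end{equation}
The {\em outline} of a nondecreasing tuple $b$ is the tuple $\hat b$ of the same length with $\hat b_j:=\rho(b_{\rho(j)})\leq b_j$. An outline of given length is determined by a nondecreasing map between grid points. Since $\Gamma$ has $O(\kappa\log N)$ points up to $N$, the tuples with length and entries at most $N$ have only $N^{O(\kappa)}$ outlines, and we can list them.

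\begin{lemma}\label{thin}
Let $a,b$ be nondecreasing and compatible. From each of $\hat a$ and $\hat b$ delete the entries whose indices lie in one residue class modulo $\kappa$, the two classes being arbitrary. Then the remaining tuples are compatible.
\end{lemma}

\begin{proof}
Let $b^\circ$ consist of the numbers $b_{\rho(j)}$ for the undeleted indices $j$, and define $a^\circ$ likewise. We must show that $\rho(a^\circ)$ and $\rho(b^\circ)$ are compatible, where $\rho$ acts entrywise. It suffices to prove in general that $\rho(a)$ and $b^\circ$ are compatible. Indeed, we can then apply this statement again to the pair $b^\circ,\rho(a)$, and use $\rho(a)^\circ=\rho(a^\circ)$.

Write $t_i:=t_i(b)$. We have $b_{\rho(j)}<i$ exactly when $\rho(j)\leq t_i$. The indices $j$ with this property form an interval $[z]$, possibly with $z=0$, and $\phi(z)\leq\rho(z)\leq t_i$. At least $\lfloor z/\kappa\rfloor$ of them are deleted. So \eqref{round} gives $t_i(b^\circ)\leq\phi(\phi(z))\leq\phi(t_i)$.

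Let $\lambda_i$ be the right derivative of $\phi$ at $a_i$. The $\lambda_i$ are nonnegative and nonincreasing, and concavity gives $\phi(a_i)-\phi(t_i)\geq\lambda_i(a_i-t_i)$. Therefore
$$\sum_{i\leq s}\big(\rho(a_i)-t_i(b^\circ)\big)\ \geq\ \sum_{i\leq s}\big(\phi(a_i)-\phi(t_i)\big)\ \geq\ \sum_{i\leq s}\lambda_i(a_i-t_i)\ \geq\ 0\ .$$
The last step is summation by parts, as all partial sums of $a_i-t_i$ are nonnegative.
\end{proof}

A {\em template} is a list of $N$ intervals of degrees, called {\em slots} and numbered $1,\dots,N$. In the matrix case the first $m$ slots are for rows and the others are for columns. A {\em filling} assigns the vertices bijectively to slots of their kind, and chooses for each vertex $v$ a value $y_v$ in its slot. We associate with an optimal solution a template that has two properties:
\begin{enumerate}
\item[(i)] the optimal degrees form a filling;
\item[(ii)] for every filling and every residue class modulo $\kappa$, condition \eqref{cut} holds on the set $V'$ of vertices whose slot numbers are outside that class.
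\end{enumerate}

In the matrix case, let $r$ and $c$ be the optimal row and column sums in nondecreasing order. Put $a_i:=n-r_{m+1-i}$ and $b_j:=m-c_{n+1-j}$. Each entry of a submatrix is a zero of its row or a one of its column, so $a$ and $c$ are compatible. Likewise $b$ and $r$ are compatible. Let slot $i\in[m]$ be $[\hat r_i,\,n-\hat a_{m+1-i}]$, and let slot $m+j$ be $[\hat c_j,\,m-\hat b_{n+1-j}]$. Then (i) holds. Inequality \eqref{cut} is the sum of one inequality for the rows in $S$ and the columns in $T$, and one for the columns in $S$ and the rows in $T$. Both follow from Lemma \ref{thin}, because the slots outside $V'$ correspond to a residue class of indices in each of the four outlines. This gives (ii).

In the graph case, let $x_1\geq\cdots\geq x_n$ be the optimal degrees and let $h$ be as in Lemma \ref{scan}. Put $a_i:=n-1-x_i$ for $i\in[h]$ and $b_j:=x_{n+1-j}$ for $j\in[n-h]$. By \eqref{durfee}, the tuples $a$ and $b$ are compatible. For $i\in[h]$ let slot $i$ be $[h,\,n-1-\hat a_i]$, and call its vertex {\em high}. For $j\in[n-h]$ let slot $n+1-j$ be $[\hat b_j,\,h]$, and call its vertex {\em low}. Again (i) holds. Lemma \ref{thin} gives \eqref{cut} whenever all vertices of $S$ are high and all vertices of $T$ are low.

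Suppose that \eqref{cut} fails, and take a violating pair with $|S|+|T|$ least. Then $\bar y_v<|T|$ for $v\in S$ and $y_v<|S|$ for $v\in T$. In particular, if $|S|\leq h$, then all vertices of $T$ are low. So $S$ must contain a low vertex $v$, since otherwise we are in the case just settled. Then $|T|>\bar y_v\geq n-1-h$, and hence $|S|\leq h$. Thus $T$ consists of at least $n-h$ low vertices different from $v$. There are only $n-h$ low vertices, and this contradiction proves (ii).

The algorithm lists the $N^{O(\kappa)}$ templates of the above forms, by running through all outlines and all $h$, and discards those with an empty slot. For each template it finds a filling of maximum value. This is an assignment problem, in which the weight of a vertex and a slot is the maximum of the function of the vertex over the slot. For each residue class it then uses Proposition \ref{Lovasz} to find, if one exists, a subgraph with degrees $y_v$ on $V'$. It returns the best subgraph found.

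For the template of an optimal solution, the value of the filling is at least the optimum by (i). Some residue class accounts for at most a fraction $1/\kappa$ of this value. Since $N\geq\kappa$, the corresponding $V'$ is a proper subset of $V$. By (ii) and Lemma \ref{partial} the subgraph exists. The vertices outside $V'$ contribute nonnegative amounts, so its value is at least $1-1/\kappa\geq1-\epsilon$ times the optimum. \qed

\end{document}
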